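# Optimal rumor source detection on random increasing trees of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuchs and Yu showed that the rumor center finds the source of a random $d$-ary increasing tree with a limiting probability below $1-\ln 2$, which is $0$ for binary search trees. We determine how far this can be improved. For fixed $d$, the least possible error probability is asymptotic to an explicit constant times $n^{-1/(d-1)}$. More generally, for every simple family of increasing trees of bounded degree and every fixed $K$, we find the exact polynomial exponent of the probability that the best list of $K$ nodes misses the source. It depends on the base-$d$ expansion of $K$, and for binary trees it takes exceptional fractional values at $K=4,8,16,\dots$. Finally, for $d$-ary trees with growing $d$, the optimal detection probability drops from $1$ to $1-\ln 2$ at $d\sim\ln n/\ln\ln n$, and we identify its limit in the critical window.

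## 1 Introduction and Results

The rumor source detection problem of Shah and Zaman [11, 12] asks for the first node of a randomly grown tree when only the final unrooted tree is visible. Their estimator, the rumor center, is optimal for regular trees. It is also optimal for recursive trees, where its detection probability tends to $1-\ln 2$; see Haigh [9] and Crane and Xu [6]. Fuchs and Yu [8] analyzed it for the grown simple families of increasing trees. For $d$-ary trees, they obtained the limit
$$1-d+d\,2^{-1/(d-1)},$$
which increases from $0$ at $d=2$ to $1-\ln 2$. Durant and Wagner [7] studied the depth and the label of the rumor center in the same families.

Much of the later work concerns lists of candidates; see Bubeck, Devroye and Lugosi [4] and Khim and Loh [10]. Addario-Berry et al. [1] proved that, for recursive and regular trees, the optimal list size for error probability $\varepsilon$ is $\exp(\Theta(\sqrt{\ln(1/\varepsilon)}))$. Thus, in these models, no list of fixed size has vanishing error.

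We will show that simple families of bounded degree behave very differently. One guess already succeeds with probability tending to one, and the error exponent can be determined for every list size.

**Simple Families of Increasing Trees.** Fix non-negative weights $\phi_0,\dots,\phi_d$ with $d\ge2$ and $\phi_0\phi_d>0$, and set $\phi_i=0$ for $i>d$. A rooted ordered increasing tree has weight $\prod_u\phi_{\mathrm{out}(u)}$, where $\mathrm{out}(u)$ is the out-degree of $u$. Let $\tau_n$ be the total weight of the trees of size $n$. We draw such a tree with probability proportional to its weight. Its root $o$ is the *source*. Throughout,
$$\psi_i=i!\,\phi_i,\qquad \alpha=\frac1{d-1},\qquad\beta=\frac d{d-1}.$$

The weights $\phi_i=\binom di$ give *$d$-ary trees*. Here, every node has $d$ slots for children, and each new node fills a uniformly chosen empty slot. For $d=2$, these are binary search trees.

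**The Optimal Estimator.** The observer knows the weights and sees the unrooted tree $T$, without its embedding and with its labels permuted uniformly at random. We denote by $\varepsilon_{n,K}$ the least probability, over all estimators which return at most $K$ nodes, that the source is not returned.

Write $T^v_u$ for the fringe subtree at $u$ when $T$ is rooted at $v$. The number of increasing labelings of $T$ rooted at $v$ is $R(v)=n!/\prod_u|T^v_u|$, and a *rumor center* is a maximizer of $R$. We recall from [11] that all branches at a rumor center have size at most $n/2$ and that
$$\frac{R(v)}{R(w)}=\prod_{u\in(w,v]}\frac{|T^w_u|}{n-|T^w_u|},\tag{1.1}$$
where $(w,v]$ is the path from $w$ to $v$ without $w$.

An unordered increasing tree has $\prod_u\mathrm{out}(u)!$ embeddings. Hence, the probability that $T$ is observed and $v$ is the source equals $L(v)/(n!\,\tau_n)$, where
$$L(v)=R(v)\,\psi_{\deg v}\prod_{u\ne v}\psi_{\deg u-1}.\tag{1.2}$$
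So an optimal list consists of $K$ nodes with the largest values of $L$. This computation is not new in kind. The random relabeling is as in [6], and the degree factor is the one found by Brandenberger, Devroye and Goh [3] for conditioned Galton–Watson trees, where the detection probability is typically of order $1/n$.

For $d$-ary trees, (1.2) becomes
$$L(v)\propto F_v\,R(v),\qquad F_v=d+1-\deg v.\tag{1.3}$$
In particular, contrary to a remark in [8], the rumor center is not the maximum likelihood estimator for $d$-ary trees. (The theorems of [8] do not depend on that remark.)

**Results.** Our first result shows how much the factor $F_v$ gains.

**Theorem 1.1** ($d$-ary Trees). *For $d$-ary trees with fixed $d\ge 2$, as $n\to\infty$,*
$$\varepsilon_{n,1}\sim B_d\,n^{-1/(d-1)},\qquad B_d=\frac{d\,\Gamma(\beta)}{\pi}\int_{-\infty}^{\infty}\frac{e^{\beta\pi/\cosh(\pi y)}-1}{1+4y^2}\,dy.$$

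Numerically, $B_2\approx112.5$. Thus, on binary search trees, where the rumor center almost always fails, the optimal estimator fails with probability of order $1/n$.

For general weights, let $g$ be the least integer in $\{1,\dots,d\}$ with $\phi_{d-g}\phi_{d-g+1}>0$. For $d$-ary trees, $g=1$. If there is no such integer, then the source is the only node $v$ with $\phi_{\deg v}>0$ and the error is zero, as in [3]. Our main result covers all other cases.

**Theorem 1.2** (Bounded Degree). *Fix weights for which $g$ exists, and fix $K\ge1$. Let $h$ be the number of digits and $\sigma$ the leading digit of $K$ in base $d$. Set*
$$\kappa=\min\left\{\frac{g(K+1)-1}{d-1},\ h+\frac{\sigma}{d-1}\right\},$$
*except that $\kappa=h+1-1/h$ if $d=2$ and $K=2^{h-1}\ge4$. Then, there is a constant $C$ such that, for all large $n$,*
$$C^{-1}n^{-\kappa}\le\varepsilon_{n,K}\le n^{-\kappa}e^{C\sqrt{\ln n}}.$$

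**Remark 1.3.** For $K=1$, we get $\kappa=\min\{2g-1,d\}/(d-1)>0$. For $d$-ary trees, the first values of $\kappa$ are as follows.

| $K$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $d=2$ | 1 | 2 | 3 | 11/3 | 4 | 4 | 4 | 19/4 | 5 |
| $d=3$ | 1/2 | 1 | 3/2 | 2 | 5/2 | 3 | 3 | 3 | 7/2 |

The formula reflects three ways of hiding the source. In the first, $K$ other nodes with large branches have too few neighbors. In the second, the source lies deep inside a branch of bounded size, and $\sigma$ similar branches serve as decoys. The third uses subtrees of the intermediate size $n^{1/h}$ and pays off only for $d=2$.

In [8], recursive trees appear as the limit of $d$-ary trees as $d\to\infty$. By Theorem 1.1, the limits in $d$ and $n$ do not commute for the optimal estimator. Our last result describes the transition.

Grow an infinite random recursive tree on $\{1,2,\dots\}$, and let $x_u$ be the limiting proportion of descendants of $u$. Put $\xi_v=\prod_{u\in(1,v]}x_u/(1-x_u)$. Let $Z_1,Z_2,\dots$ be Poisson variables of mean $\lambda$, independent of each other and of the tree, and define
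$$p(\lambda)=P(Z_v\xi_v<Z_1+1\text{ for all }v\ge2).$$

**Theorem 1.4** (Growing Degree). *Consider $d$-ary trees with $d=d(n)\to\infty$ and $d\,n^{-1/(d-1)}\to\lambda\in[0,\infty]$. Then,*
$$\lim_{n\to\infty}(1-\varepsilon_{n,1})=\begin{cases}1,&\lambda=0,\\ p(\lambda),&0<\lambda<\infty,\\ 1-\ln2,&\lambda=\infty.\end{cases}$$
*Moreover, $1-\ln2<p(\lambda)<1$ for $0<\lambda<\infty$.*

For fixed $\delta>0$, the first case applies if $d\le(1-\delta)\ln n/\ln\ln n$, and the last one if $d\ge(1+\delta)\ln n/\ln\ln n$.

The paper is organized as follows. Section 2 proves Theorem 1.1. In Section 3, we solve an extremal problem whose value is $\kappa$, and in Section 4 we deduce Theorem 1.2. Section 5 proves Theorem 1.4.

## 2 $d$-ary Trees

Write $m_v=|T^o_v|$ and $r_v=R(v)/R(o)$. For $v\neq o$, $F_v$ is the number of empty slots of $v$, whereas $F_o$ is one more than the number of empty slots of $o$. By (1.3), the optimal estimator fails if $F_vr_v>F_o$ for some $v\ne o$, and it succeeds if $F_vr_v<F_o$ for all $v\neq o$.

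Let $a_j=[z^j](1-z)^{-\alpha}$, so that $\tau_j/j!=(d-1)^ja_j$; see [8]. In a tree of size $m$, the slots of the root hold subtrees of sizes $j_1,\dots,j_d\ge0$, with sum $m-1$, with probability
$$\frac{a_{j_1}\cdots a_{j_d}}{(d-1)\,m\,a_m}.\tag{2.1}$$
Given their sizes, the subtrees are independent $d$-ary trees. Since $(d-1)\alpha=1$, the expected number of slots holding a subtree of size $j<m$ is $\beta a_j/(ma_m)$. In particular, the expected number of empty slots of the root is
$$\lambda_m=\frac{\beta}{ma_m}=d\,\Gamma(\beta)\frac{\Gamma(m)}{\Gamma(m+\alpha)}.$$
This decreases in $m$, and $\lambda_m\sim d\,\Gamma(\beta)m^{-\alpha}$ uniformly in $d$.

Now fix $n>m_1>\dots>m_k\ge1$, and consider the nodes $v$ of depth $k$ whose fringe sizes along $(o,v]$ are $m_1,\dots,m_k$. Multiplying the above expectations along the path, we obtain, for sums over these nodes,
$$E\sum_v1=\frac{\lambda_n}{\lambda_{m_k}}\cdot\frac{\beta^k}{m_1\cdots m_k},\qquad E\sum_vF_v=\lambda_n\frac{\beta^k}{m_1\cdots m_k}.\tag{2.2}$$

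The following lemma is related to the known fact that the root of a recursive tree has bounded expected rank with respect to $R$; see [5].

**Lemma 2.1.** *Let $G_v=(1+F_v/\lambda_n)\sqrt{r_v}$. For all $d,n\ge2$, $k\ge1$ and $0<\eta\le1/2$,*
$$E\sum_{\mathrm{depth}(v)=k}G_v\le\frac{2(\beta\pi)^k}{k!},\qquad E\sum_{m_v<\eta n}G_v\le6\beta e^{\beta\pi}\sqrt\eta.$$

*Proof.* By (1.1) and (2.2), the nodes with fringe sizes $m_1,\dots,m_k$ contribute at most $2\beta^k\prod_i(m_i(n-m_i))^{-1/2}$. By convexity,
$$\sum_{m=1}^{n-1}\frac1{\sqrt{m(n-m)}}\le\int_0^n\frac{dx}{\sqrt{x(n-x)}}=\pi .$$
As the $m_i$ decrease strictly, the first bound follows. For the second, the sum over $m_k<\eta n$ is at most $3\sqrt\eta$, and the sum over the other sizes is at most $\pi^{k-1}/(k-1)!$. Now sum over $k$. ∎

*Proof of Theorem 1.1.* Fix $D$ and $\eta$. Call $v$ *large* if its depth is at most $D$ and $m_v\ge\eta n$; this includes $o$. Let $S$ be the number of empty slots of large nodes. It is bounded by a constant.

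Reveal the subtree sizes from the top down. Given the past, a large node has an empty slot with probability $O(n^{-\alpha})$. By (2.1), two given slots of a large node of fringe size $m$ are both empty with probability
$$\frac{[z^{m-1}](1-z)^{-(d-2)\alpha}}{(d-1)ma_m}=O(n^{-2\alpha}).$$
Hence, $P(S\ge2)=O(n^{-2\alpha})$.

Let $X$ be the sum of $F_v$ over the large $v\ne o$ with $r_v>1$. Define $X'$ in the same way with $r_v\ge1$. If $S=X=1$, then $F_o=1$ and the estimator fails. Since $X\le S$,
$$\varepsilon_{n,1}\ge EX-O(n^{-2\alpha}).$$

Conversely, failure requires $F_vr_v\ge1$ for some $v\ne o$. If $v$ is large, then $S\ge2$ or $X'\ge1$. Otherwise, we use $F_v\sqrt{r_v}\ge\sqrt{F_vr_v}\ge1$ and Lemma 2.1. This gives
$$\varepsilon_{n,1}\le EX'+O(n^{-2\alpha})+\lambda_n\Big(\sum_{k>D}\frac{2(\beta\pi)^k}{k!}+6\beta e^{\beta\pi}\sqrt\eta\Big).$$

By (2.2), $EX/\lambda_n$ and $EX'/\lambda_n$ are Riemann sums, and both tend to
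$$\sum_{k=1}^D\frac{\beta^k}{k!}\int_{[\eta,1]^k}\mathbf 1\Big\{\prod_i\frac{x_i}{1-x_i}>1\Big\}\prod_i\frac{dx_i}{x_i}.$$
With $t=\ln(x/(1-x))$, we have $dx/x=e^{-t/2}\mu(t)\,dt$, where $\mu(t)=1/(2\cosh(t/2))$. Letting $D\to\infty$ and $\eta\to0$ therefore yields
$$\lim_{n\to\infty}\frac{\varepsilon_{n,1}}{\lambda_n}=\sum_{k\ge1}\frac{\beta^k}{k!}\int_0^\infty e^{-t/2}\mu^{*k}(t)\,dt.$$
The Fourier transform of $\mu$ is $\pi/\cosh(\pi y)$, and that of $e^{-t/2}\mathbf 1\{t>0\}$ has real part $2/(1+4y^2)$. By Plancherel's identity, the right-hand side equals
$$\frac1\pi\int_{-\infty}^\infty\frac{e^{\beta\pi/\cosh(\pi y)}-1}{1+4y^2}\,dy.$$
The asymptotics of $\lambda_n$ complete the proof. ∎

## 3 An Extremal Problem

The next definition describes $K+1$ plausible sources as seen from a center $c$. A node $u$ should be thought of as having $n^{1-y_u}$ descendants.

**Definition 3.1.** A *configuration* consists of a finite tree $H$ rooted at $c$, a set $A$ of $K+1$ marked nodes which contains all leaves (childless nodes), and numbers $y_u\in[0,1]$ which are non-decreasing away from $c$, with $y_c=0$. If $u$ has $b_u$ children, we put $w_u=b_u+g\mathbf 1_A(u)$. We require $w_u\le d$ for $u\ne c$, and $w_c\le d+1$. The *cost* is
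$$\alpha\sum_{u\in H}(w_u-1)(1-y_u)+\rho,\qquad\text{where }\rho=\max_{v\in A}\sum_{u\in(c,v]}y_u .$$
A configuration is *realizable* if only leaves are marked, $b_c\le d$, and every $u\ne c$ with $w_u=d$ either has $y_u=1$ or has a child with the same value of $y$.

**Proposition 3.2.** *Every configuration has cost at least $\kappa$, and some realizable configuration has cost $\kappa$.*

*Proof.* First, observe that
$$\min_{j\ge1}\big(j+\alpha\lfloor K/d^{j-1}\rfloor\big)=h+\alpha\sigma.\tag{3.1}$$
Indeed, the expression does not increase up to $j=h$, because $x-\lfloor x/d\rfloor\ge d-1$ for $x\ge d$. For $j>h$, it is at least $h+1\ge h+\alpha\sigma$.

**Constructions.** The following configurations are realizable.

(i) If $g<d$, take a full binary tree with $K+1$ leaves and $y\equiv0$. Its cost is $\alpha(g(K+1)-1)$. If $g=d$, this value is at least $1+\alpha K$, so by (3.1) it is not needed.

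(ii) Attach to $c$ a total of $\sigma+1$ complete $d$-ary trees with $h$ levels. Keep $K+1$ of their $(\sigma+1)d^{h-1}$ leaves, together with their ancestors. All children of $c$ survive, since $K\ge\sigma d^{h-1}$. Set $y_u=1$ for $u\ne c$. The cost is $h+\alpha\sigma$.

(iii) Let $d=2$ and $K=2^{h-1}\ge4$. (Note that $d=2$ forces $g=1$.) Attach to $c$ one complete binary tree with $h$ levels, and give one of its leaves two children. Set $y=1-1/h$ on these two children and on their $h$ ancestors other than $c$. Set $y=1$ on the remaining nodes other than $c$. Then $\rho=h-1/h$, and the cost is $h+1-1/h$.

This proves the second claim.

For the first claim, we may assume that only leaves are marked. Indeed, if a marked node $u$ has children, unmark it and attach a new marked leaf with the value $y_u$. The sum in the cost does not change. Neither does $\rho$, since every old child of $u$ has value at least $y_u$.

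**The case $d\ge3$.** For a fringe subtree $U$ of $H$, put
$$W(U)=1+\sum_{u\in U}(w_u-1)(1-y_u).$$
Let the *break points* be $0,1,2,\dots$ if $g\ge2$, and $0,2,3,\dots$ if $g=1$. Define $\Phi_N$ on $[0,\infty)$ by $\Phi_N(0)=gN$, by $\Phi_N(j)=\lceil N/d^{j-1}\rceil$ at the positive break points, and by linear interpolation. Note that $\Phi_N$ is subadditive in $N$.

We claim that if $U\ne H$ has $N$ leaves and the sum of $y$ along every downward path in $U$ is at most $x$, then
$$W(U)\ge\Phi_N(x).\tag{3.2}$$
We use induction. Let $y$ be the value at the top node of $U$.

If $U$ is a leaf, then $W(U)=1+(g-1)(1-y)$ and $y\le\min(1,x)$, which gives (3.2). If $g=1$ and all children of the top node are leaves, then $N\le d$, $W(U)=1+(N-1)(1-y)$ and $y\le\min(1,x/2)$, which again gives (3.2).

In all other cases, $(x,y)$ lies in the region
$$0\le y\le\min(1,x)\quad(g\ge2),\qquad\qquad0\le y\le\min(1,x/3)\quad(g=1).$$
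Let the top node have $b\le d$ subtrees $U_i$, with $N_i$ leaves each. Then $W(U)=\sum_iW(U_i)-(b-1)y$. By induction, it suffices to prove that
$$\Delta(x,y)=\sum_i\Phi_{N_i}(x-y)-(b-1)y-\Phi_N(x)$$
is non-negative on the region. The lines $x=j$ and $x-y=j$, with $j$ a break point, cut the region into triangles on which $\Delta$ is affine. So we only have to check their vertices.

- At $(j,0)$, subadditivity gives $\Delta\ge0$.
- At $(j+1,1)$, with $j$ a positive break point, put $k_i=\lceil N_i/d^{j-1}\rceil\ge1$. Then $\sum_ik_i-(b-1)\ge\max_ik_i\ge\lceil N/d^j\rceil$.
- At $(1,1)$, which occurs only for $g\ge2$, we have $\Delta=(g-1)N-(b-1)\ge0$.
- At $(2,2/3)$, which occurs only for $g=1$, we have $\Phi_{N_i}(4/3)\ge(N_i+2)/3$. Hence, $\Delta\ge(N+2)/3-\lceil N/d\rceil\ge0$, since $d\ge3$.

This proves (3.2). Since $y_c=0$, subadditivity gives $W(H)\ge\Phi_{K+1}(\rho)$. The cost is therefore at least $\alpha(\Phi_{K+1}(\rho)-1)+\rho$. This function of $\rho$ is minimal at a break point, where it equals $\alpha(g(K+1)-1)$ or $j+\alpha\lfloor K/d^{j-1}\rfloor$. By (3.1), the cost is at least $\kappa$.

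**The case $d=2$.** Suppress all nodes with one child. If $c$ has three children, split it into two binary nodes of value $0$. Neither step increases the cost. We obtain a full binary tree with $K$ internal nodes.

Put $z_u=1-y_u$, and let $\ell(v)$ be the level of $v$, with the top node on level $1$. If $v$ is internal, then $\rho$ is at least $y_v$ plus the sum of $y$ along the path from the top to $v$. Therefore,
$$\text{cost}\ge\ell(v)+1-z_v+\sum_uz_u,\tag{3.3}$$
where the sum runs over the internal nodes off this path.

Since $K\ge2^{h-1}$, some internal node has level at least $h$. If one has a level greater than $h$, then (3.3) gives cost $\ge h+1\ge\kappa$. The same holds if two internal nodes have level $h$: apply (3.3) to the one with the smaller $z$.

In the remaining case, $K=2^{h-1}$, the first $h-1$ levels are filled with internal nodes, and exactly one internal node $v$ has level $h$. If $h\le2$, then (3.3) gives cost $\ge h=K=\kappa$. If $h\ge3$, pick $v'$ on level $h-1$ in the subtree of the top node which does not contain $v$. Applying (3.3) to $v$ and to $v'$ gives
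$$\text{cost}\ge h+1-z_v+z_{v'},\qquad\text{cost}\ge h-z_{v'}+(h-1)z_v.$$
Averaging with the weights $1-1/h$ and $1/h$ yields cost $\ge h+1-1/h=\kappa$. ∎

## 4 Families of Bounded Degree

In this section, we prove Theorem 1.2. Constants may depend on the weights and on $K$.

Call $v$ *ambiguous* if $\phi_{\deg v}\phi_{\deg v-1}>0$. Ambiguous nodes have degree at most $d-g+1$, and every node of degree $d-g+1$ is ambiguous. For $0<\gamma\le1$, let $\mathcal E_\gamma$ be the event that $o$ is ambiguous and there are $K$ other ambiguous nodes $v$ with $R(v)\ge\gamma R(o)$.

**Lemma 4.1.** *For some fixed $\gamma$, we have $\varepsilon_{n,K}\le P(\mathcal E_\gamma)$. For every fixed $\gamma$, we have $P(\mathcal E_\gamma)=O(\varepsilon_{n,K})$.*

*Proof.* Since $L(o)>0$, formula (1.2) shows that a node $v\ne o$ has $L(v)>0$ if and only if both $o$ and $v$ are ambiguous. In that case, $L(v)/L(o)\asymp R(v)/R(o)$. If the optimal list misses $o$, then $K$ other nodes have $L(v)\ge L(o)$. This gives the first claim.

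For the second, fix $T$ and let $M$ be the sum of $L$ outside the optimal list. Suppose that a listed node $v$ has $L(v)>0$ and that $\mathcal E_\gamma$ holds when $v$ is the source. One of the $K$ other nodes in the definition of $\mathcal E_\gamma$ is unlisted, so $L(v)=O(M)$. Thus, the sum of $L$ over all sources for which $\mathcal E_\gamma$ holds is $O(M)$. Now sum over $T$. ∎

Put $t_n=\tau_n/n!$ and $\tau(z)=\sum_{n\ge1}t_nz^n$. Bergeron, Flajolet and Salvy [2] proved that if $\sum_i\phi_iz^i$ is a polynomial of degree $d\geq 2$ and $\gcd\{i:\phi_i>0\}=1$, then $t_n\sim C_0\,\zeta^{-n}n^{\alpha-1}$ for positive constants $C_0$ and $\zeta$. The gcd condition holds here because $g$ exists.

Multiplying all weights by a constant does not change the model, so we may assume $\zeta=1$. By convolution, for $0\le f\le d$ and $q\ge1$,
$$[z^{q-1}]\tau(z)^f=O(q^{f\alpha-1}).\tag{4.1}$$
For $f\ge1$, a matching lower bound holds for all $q$ at least some constant $q_0$.

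Next, let $H$ be a tree with a distinguished node $o$. Give each $u\in H$ a mass $q_u\ge1$, with $\sum_uq_u=n$, and a number $f_u\ge0$. A *copy* of these data is an injective, adjacency-preserving map from $H$ to $T$ such that:

- $o$ is mapped to the source;
- the image of $u$ has degree $\deg_Hu+f_u$;
- after deleting the edges of the image, the component containing the image of $u$ has $q_u$ nodes.

Root $H$ at any node $c$, and let $s_u$ be the total mass of $u$ and its descendants.

**Lemma 4.2.** *With $k_u=\deg_Hu+f_u-\mathbf 1\{u\ne o\}$, the expected number of copies is*
$$\frac1{t_n}\prod_{u\in(c,o]}\frac{s_u}{n-s_u}\ \prod_{u\in H}\frac{\psi_{k_u}}{f_u!\,s_u}[z^{q_u-1}]\tau(z)^{f_u}.\tag{4.2}$$

*Proof.* By the identity behind (1.1), the expression does not depend on $c$, so take $c=o$. In a tree of size $m$, the root has $k$ subtrees of sizes $j_1,\dots,j_k$ with probability $\phi_kt_{j_1}\cdots t_{j_k}/(mt_m)$. Given the sizes, the subtrees are independent trees of the family.

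At the image of $u$, there are $k_u!/f_u!$ ways to place the children of $u$. Summing over the sizes of the other $f_u$ subtrees gives the coefficient in (4.2). In the product over $u$, all factors $t_{s_u}$ with $u\ne o$ cancel. ∎

**Proof of the lower bound.** Take a realizable configuration of cost $\kappa$, and let $o$ be a leaf at which $\rho$ is attained. Set $f_u=d-w_u$ for $u\ne c$, and $f_c=d+1-w_c\ge1$. In a copy, marked nodes then have degree $d-g+1$ and unmarked nodes have degree $d+1$. In particular, all $\psi_{k_u}$ are positive.

For $u\ne c$, set $q_u=1$ if $f_u=0$. Otherwise, let $q_u$ range over the integers in $[Q_u,2Q_u]$, where
$$Q_u=\max\{q_0,\ n^{1-y_u}/(4|H|)\}.$$
The node $c$ receives the remaining mass, which is at least $n/2$ for large $n$.

Monotonicity of $y$ and realizability give $s_u\asymp n^{1-y_u}$, and $n-s_u\ge n/2$ for $u\ne c$. By (1.1) and the choice of $o$, the existence of a copy therefore implies $\mathcal E_\gamma$ for some fixed $\gamma$.

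Summing (4.2) over the allowed masses, we find that the expected number of copies is of order
$$n^{1-\alpha}\cdot n^{-\rho}\cdot n^{f_c\alpha-2}\prod_{u\ne c}n^{(1-y_u)(f_u\alpha-1)}.$$
Here, $f_u\alpha-1=-\alpha(w_u-1)$ for $u\ne c$, and $f_c\alpha-1=\alpha-\alpha(w_c-1)$. So this expression equals $n^{-\kappa}$.

There are at most $d^{|H|}$ copies in total, since degrees are bounded and the map determines the masses. Hence, $P(\mathcal E_\gamma)\ge C^{-1}n^{-\kappa}$, and Lemma 4.1 gives the lower bound. ∎

**Proof of the upper bound.** Suppose that $\mathcal E_\gamma$ holds. Let $A$ consist of $o$ and $K$ nodes as in its definition. Let $c$ be a rumor center, and let $H$ be the subtree spanned by $A\cup\{c\}$, rooted at $c$. Define $y_u$ by $s_u=n^{1-y_u}$.

Every $u\in H$ has degree at most $d+1-g\mathbf 1_A(u)$ in $T$. So we obtain a configuration, with $f_u\le d-w_u$ for $u\ne c$ and $f_c\le d+1-w_c$. Since $s_u\le n/2$ for $u\ne c$,
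$$\prod_{u\in(c,o]}\frac{s_u}{n-s_u}=\frac{R(o)}{R(c)}\le\frac1\gamma\min_{v\in A}\frac{R(v)}{R(c)}\le\frac{2^{|H|}}{\gamma}\,n^{-\rho}.\tag{4.3}$$
We bound $P(\mathcal E_\gamma)$ by the sum of (4.2) over all data with these properties.

Call $u$ *plain* if $u\notin A\cup\{c\}$ and $b_u=1$, and *special* otherwise. There are at most $2K+2$ special nodes. For plain $u$, we have $q_u^{f_u\alpha-1}\le1$. For special $u\ne c$, since $\alpha(w_u-1)\le1$,
$$q_u^{f_u\alpha-1}\le q_u^{-\alpha(w_u-1)}\le\frac{s_u}{q_u}\,s_u^{-\alpha(w_u-1)}.$$
For $c$, the final bound holds with an extra factor $n^\alpha$. Thus, by (4.1) and (4.3), the sum of (4.2) over the $f_u$ is at most
$$C^{|H|}\,n^{-\mathrm{cost}}\prod_{u\text{ special}}\frac{s_u}{q_u}\ \prod_{u\ne c}\frac1{s_u}.$$

Let $0<\theta<1$ and $\nu=\theta/(K+1)$. The cost is at least $\kappa$ by Proposition 3.2. It is also at least $\rho$, and $(K+1)\rho\ge\sum_uy_u$. Consequently,
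$$n^{-\mathrm{cost}}\le n^{-(1-\theta)\kappa}\prod_{u\ne c}(s_u/n)^\nu.$$

We now sum over the sizes $s_u$ from the leaves upwards, grouping the factor $(s_u/n)^\nu/s_u$ with the parent of $u$. Consider a special node of given size $s$ with $b$ children of sizes $j_1,\dots,j_b$. Expanding $s=q+j_1+\dots+j_b$, we see that it contributes at most
$$\sum_{q+j_1+\dots+j_b=s}\frac{s}{q\,j_1\cdots j_b}\le(b+1)(1+\ln n)^b.$$
In a maximal chain of $\ell$ plain nodes, the children have strictly decreasing sizes. So the chain contributes at most
$$\frac1{\ell!}\Big(\sum_{j=1}^n\frac{(j/n)^\nu}{j}\Big)^\ell\le\frac{\nu^{-\ell}}{\ell!}.$$

Finally, $(H,c,A,o)$ is determined up to isomorphism by one of boundedly many marked trees on the special nodes, together with at most $2K+1$ chain lengths. Since $\sum_\ell(C/\nu)^\ell/\ell!=e^{C/\nu}$, we obtain
$$P(\mathcal E_\gamma)\le n^{-(1-\theta)\kappa}(\ln n)^{C'}e^{C'/\theta},$$
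with $C'$ independent of $\theta$. Take $\theta=(\ln n)^{-1/2}$ and apply Lemma 4.1. ∎

## 5 $d$-ary Trees with Growing Degree

Here, we prove Theorem 1.4, using the notation of Section 2. Note that $\lambda_n\sim dn^{-\alpha}\to\lambda$. Failure requires $F_v\sqrt{r_v}\ge1$ for some $v\ne o$, so Lemma 2.1 gives $\varepsilon_{n,1}\le2e^{2\pi}\lambda_n$. This settles the case $\lambda=0$. From now on, let $\lambda>0$, and number the nodes by their arrival times.

**Early nodes.** Fix $\ell$. As $d\to\infty$, the tree on the first $\ell$ nodes converges in law to a recursive tree. Condition on this tree, and let $D_v=d-O(\ell)$ be the number of slots of $v$ which are empty at time $\ell$.

The later nodes are distributed over these slots as in a Pólya urn with initial weight $\alpha$ per slot. Let $q_v$ be the total number received by the slots of $v$. Since $D_v\alpha\to1$, the vector $(q_v/n)_{v\le\ell}$ tends to the uniform distribution on the simplex, just as for recursive trees. Hence, $(r_v)_{2\le v\le\ell}$ converges in law to $(\xi_v)_{2\le v\le\ell}$.

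Given the $q_v$, the numbers of slots which stay empty are independent for different $v$. Their $j$-th factorial moments are
$$D_v(D_v-1)\cdots(D_v-j+1)\,\frac{\Gamma(q_v+(D_v-j)\alpha)\,\Gamma(D_v\alpha)}{\Gamma(q_v+D_v\alpha)\,\Gamma((D_v-j)\alpha)}\sim(dn^{-\alpha})^j,$$
uniformly when $q_v/n$ is bounded away from zero.

If $\lambda<\infty$, it follows that $(F_1-1,F_2,\dots,F_\ell)$ converges in law to $(Z_1,\dots,Z_\ell)$, jointly with the $r_v$ and independently of the $\xi_v$. If $\lambda=\infty$, Chebyshev's inequality gives $F_v/\lambda_n\to1$ in probability for $v\le\ell$. In both cases, there is a constant $a>0$ with $P(F_o\ge a\lambda_n)\to1$.

**Late nodes.** We claim that
$$\lim_{\ell\to\infty}\limsup_{n\to\infty}P(r_v\ge1\text{ or }F_vr_v\ge F_o\text{ for some }v>\ell)=0.\tag{5.1}$$
If $F_o\ge a\lambda_n$, such a node has $G_v\ge\min(1,a)$. By Lemma 2.1, the nodes with $m_v<\eta n$ therefore contribute $O(\sqrt\eta)$.

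For the other nodes, the urn description gives
$$E(m_v-1)(m_v-2)=\frac{(n-v)(n-v-1)\,\beta(\beta+1)}{(v+\alpha)(v+\alpha+1)}\le\frac{6n^2}{v^2}.$$
So, for large $n$, the probability that $m_v\ge\eta n$ for some $v>\ell$ is $O(1/(\eta^2\ell))$. Letting $\ell\to\infty$ and then $\eta\to0$ proves (5.1).

**The limit.** Each $\xi_v$ has a continuous law, so ties have probability zero in the limit. For $\lambda<\infty$, the convergence of the early nodes and (5.1) give $1-\varepsilon_{n,1}\to p(\lambda)$.

For $\lambda=\infty$, they give the limit $P(\xi_v<1\text{ for all }v\ge2)$. This is the probability that $x_u<1/2$ for all children $u$ of the root of the recursive tree, which equals $1-\ln2$; see [5, 9].

**Strict inequalities.** Let $0<\lambda<\infty$. The event $\{\xi_2>1,\ Z_1=0,\ Z_2\ge1\}$ has positive probability, so $p(\lambda)<1$.

For the other inequality, consider the estimator which returns the rumor center if it is unique and has $F_v>0$, and otherwise returns a maximizer of $L$. It succeeds on the event $\{r_v<1\text{ for all }v\ne o\}$, whose probability tends to $1-\ln2$ by the above. It also succeeds on the disjoint event
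$$\{F_o=1,\quad F_vr_v<1\text{ for all }v\ne o,\quad r_v>1\text{ for some }v\},$$
because there every rumor center has $F_v=0$. By (5.1), the probability of this event tends to
$$P(Z_1=0,\quad Z_v\xi_v<1\text{ for all }v\ge2,\quad\xi_v>1\text{ for some }v).\tag{5.2}$$

Lemma 2.1 and Fatou's lemma give $E\sum_v\sqrt{\xi_v}<\infty$, so $\sum_v\xi_v<\infty$ almost surely. Given the tree, the events $\{Z_v\xi_v<1\}$ are independent, with probabilities at least $\max(e^{-\lambda},1-\lambda\xi_v)$. The product of these probabilities is therefore positive. Since $P(\xi_2>1)=1/2$, the probability (5.2) is positive, and $p(\lambda)>1-\ln2$. ∎
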